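# COMPOSABLE RANDOM ELEMENTS, FINITE STATE SPACES AND THE RANGE OF CAUSAL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niemiro (2024) introduced composable random elements (CRE), a class of causal models on directed graphs with cycles. He proved that $u$-separation implies causal conditional independence and that each failure of $u$-separation is witnessed by some CRE. We ask whether one CRE with at most $q$ states per node can witness all failures at once. On acyclic graphs two states suffice. With feedback we find the exact worst-case limit. On every graph, some $q$-state CRE witnesses all connections by paths of at most $q-2$ arrows. On a suitable graph, every $q$-state CRE has an induced path of $q-1$ arrows whose end is causally independent of its beginning when the nodes off the path are imposed. No time variable or structural equations are assumed. The number of states needed to witness all connections on the worst graph with $n$ nodes lies between $(n/7)^{1/20}$ and $n+1$. In contrast, three states suffice on plane graphs in which the incoming arrows at each node are consecutive, although on some of these graphs discrete time processes need polynomially many trajectories. The main tool is a Ramsey-type theorem for real matrices whose products along cycles have trace zero.

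2020 *Mathematics Subject Classification*: Primary 62H22; Secondary 62D20, 05C20, 05D10.

*Key words and phrases*: causality, feedback, conditioning-by-intervention, faithfulness, traceless cycles.

## 1. Introduction

**Background.** A separation criterion can be complete in two senses. In the weak sense, each connection in the graph produces a dependence in some model. In the strong sense, a single *faithful* model exhibits all these dependences. Meek [12] proved strong completeness of $d$-separation for discrete Bayesian networks, where binary variables are enough. Boeken, Forré and Mooij [4] extend typicality of faithfulness to further acyclic classes and note that their methods do not immediately transfer to cyclic models. For finite cyclic functional models, a criterion complete in the weak sense is given in [7].

Niemiro [14] defined composable random elements (CRE) by requiring that the product of the interventional kernels over any set of nodes be normalised. He showed that the $u$-separation of Ay and Polani [2] implies causal conditional independence in every CRE [14, Theorem 2.6], and proved weak completeness [14, Proposition 2.9]. His witness keeps one path and discards all other arrows, so it has no feedback. We determine how far this converse can be strengthened when the state spaces are finite.

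Obstructions to faithfulness are known for the processes without causal order studied in quantum foundations. There, every cycle of a faithful model must contain two nodes with a common parent [17], and such a parent may need a large state space [10]. Those models must remain consistent under arbitrary local operations, and faithfulness refers to single arrows. A CRE need only be consistent when values are imposed. It can be faithful to all single arrows of any graph with three states.

Our problem is also related to zero-sum cycles [1] and to rainbow and fixed-point cycles [6, 3], for which a linear bound is now known [16]. These problems concern nonnegative matrices attached to arrows, and a zero trace then forces every term of the trace to vanish. The matrices arising from a CRE have entries of both signs, so their traces can vanish by cancellation.

**Outline and the contribution of this paper.** In Section 2 we translate a finite CRE into a labelling of the arrows by linear maps, with trace zero along certain cycles. In Section 3 we show that, in a suitable graph, every such labelling of bounded dimension is nilpotent on a copy of a prescribed oriented triangle-free graph (Theorem 3.4).

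Section 4 contains the main results.

- With $q$ states per node, causal dependence can be guaranteed along all unblocked paths of at most $q-2$ arrows. For no $q\ge2$ can this be improved to $q-1$ on all graphs (Theorem 4.1).
- Some graph of maximum degree three with at most $7q^{20}$ nodes carries no faithful $q$-state CRE (Theorem 4.2). Hence $\Theta(\log n)$ bits per node are necessary and sufficient on the worst graph with $n$ nodes. We do not determine the exact exponent of $n$ in the number of states.

Thus feedback and bounded state spaces together force causal independences that $u$-separation does not show. The lower bounds use only normalisation. They therefore also apply to finite structural causal models with independent noises that are uniquely solvable on every subset.

In Section 5 we show that general CREs can behave very differently from processes evolving in time. Every bimodal plane graph carries a faithful three-state CRE. Yet on some such graphs with $n$ nodes, a faithful discrete time process needs at least $(n/12)^{0.58}$ trajectories at some node.

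## 2. Composable random elements with finitely many states

**Definitions.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph without self-loops. Cycles, including those of length two, are allowed. Each node $v$ has a finite nonempty state space $\mathcal X_v$ and a nonnegative kernel $p(\mathbf x_v\,\|\,\mathbf x_{\mathrm{pa}(v)})$, where $\mathrm{pa}(v)$ is the set of parents of $v$.

**2.1. Assumption.** For every $\mathcal A\subseteq\mathcal V$ and every $\mathbf x_{\mathcal V\setminus\mathcal A}$,
$$\sum_{\mathbf x_{\mathcal A}}\prod_{v\in\mathcal A}p(\mathbf x_v\,\|\,\mathbf x_{\mathrm{pa}(v)})=1 .$$

The random element $\mathbf X$ whose density is the product of all the kernels is then a $\mathcal G$-CRE in the sense of [14]. We call it *$q$-state* if $|\mathcal X_v|\le q$ for all $v$. Its interventional distributions are
$$p(\mathbf x_{\mathcal B}\,\|\,\mathbf x_{\mathcal C})=\sum_{\mathbf x_{\mathcal V\setminus(\mathcal B\cup\mathcal C)}}\ \prod_{v\notin\mathcal C}p(\mathbf x_v\,\|\,\mathbf x_{\mathrm{pa}(v)}).\tag{2.2}$$
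For disjoint $\mathcal A,\mathcal B,\mathcal C$, we say that $\mathbf X_{\mathcal B}$ is *causally independent* of $\mathbf X_{\mathcal A}$ imposing $\mathbf X_{\mathcal C}$ if, identically,
$$p(\mathbf x_{\mathcal B}\,\|\,\mathbf x_{\mathcal A},\mathbf x_{\mathcal C})=p(\mathbf x_{\mathcal B}\,\|\,\mathbf x_{\mathcal C}).\tag{2.3}$$

The weaker definition in [2] asks only that the left side not depend on $\mathbf x_{\mathcal A}$. All our results hold for both definitions. Whenever we prove independence we prove (2.3), and whenever we prove dependence we show that the left side varies with $\mathbf x_{\mathcal A}$.

Two subclasses are of interest. We call a CRE *temporal* if each $\mathcal X_v$ is a set of trajectories $(x_v(0),\dots,x_v(N))$ and, for every $t$, the law of $(x_v(0),\dots,x_v(t))$ under $p(\cdot\,\|\,\mathbf x_{\mathrm{pa}(v)})$ depends only on the parents' values before time $t$. Consider a finite-valued discrete time process with independent initial values, in which the nodes are updated independently given their own and their parents' past. It is a CRE by [14, Proposition 3.4], and it is temporal.

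The second subclass comes from equations $\mathbf x_v=f_v(\mathbf x_{\mathrm{pa}(v)},\xi_v)$ with independent noises $\xi_v$. Suppose that for all $\mathcal A$ and $\mathbf x_{\mathcal V\setminus\mathcal A}$ the equations indexed by $\mathcal A$ almost surely have a unique solution, as in the simple models of [5]. The kernels $\mathbb P(f_v(\mathbf x_{\mathrm{pa}(v)},\xi_v)=\mathbf x_v)$ then satisfy Assumption 2.1, because the sum there is the expected number of solutions. Formula (2.2) gives the usual interventional laws.

**Graph terminology.** All walks, paths and cycles are directed, and their *length* is the number of arrows. Walks may repeat nodes, while paths and cycles may not. A path is *induced* if the graph has no further arrows between its nodes. A cycle is *sibling-free* if no node of the graph has two children on it. The *degree* of a node counts both incoming and outgoing arrows.

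The set $\mathcal B$ is *$u$-separated* from $\mathcal A$ by $\mathcal C$ if every path from $\mathcal A$ to $\mathcal B$ meets $\mathcal C$. A CRE is *$\ell$-faithful* if (2.3) fails whenever some path of length at most $\ell$ from $\mathcal A$ to $\mathcal B$ avoids $\mathcal C$. It is *faithful* if it is $\ell$-faithful for all $\ell$. Faithfulness in this paper always has this interventional meaning.

**Simple witnesses.** Suppose a path from $\mathcal A$ to $\mathcal B$ avoids $\mathcal C$. Starting it at its last node in $\mathcal A$, we get a path from some $a\in\mathcal A$ to some $b\in\mathcal B$ with no other node in $\mathcal A\cup\mathcal C$. To disprove (2.3) it suffices to show that $p(\mathbf x_b\,\|\,\mathbf x_{\mathcal A\cup\mathcal C})$ varies with $\mathbf x_a$.

On an acyclic graph, let each node be the maximum of its parents and an independent fair bit. If zeros are imposed on $\mathcal A\cup\mathcal C$, then $\mathbf X_b=0$ with positive probability. If $\mathbf x_a$ is changed to $1$, then $\mathbf X_b=1$ surely. So two states give a faithful CRE. On a cyclic graph the same idea can be run in time.

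**2.4. Proposition.** *For every $\mathcal G$ and $q\ge2$ there is a temporal $q$-state $\mathcal G$-CRE which is $(q-2)$-faithful.*

*Proof.* Let the $X_v(0)$ be independent fair bits and put
$$X_v(t)=\max\{X_w(t-1):w\in\{v\}\cup\mathrm{pa}(v)\},\qquad t=1,\dots,q-2 .$$
Every trajectory is a nondecreasing binary sequence with $q-1$ terms, and there are $q$ such sequences. Take a path from $a$ to $b$ as above, of length at most $q-2$. If the zero trajectory is imposed on $\mathcal A\cup\mathcal C$, then $X_b(q-2)=0$ with positive probability. If $\mathbf x_a$ is changed to the constant $1$, then $X_b(q-2)=1$ surely. ∎

**Linearisation.** A *$d$-labelling* of a graph assigns a real vector space $E_v$ of dimension at most $d$ to each node, and a linear map $M_{uv}:E_u\to E_v$ to each arrow $u\to v$. For a walk $\pi=(v_0,\dots,v_m)$ put $M_\pi=M_{v_{m-1}v_m}\cdots M_{v_0v_1}$. A closed walk $\gamma$, always of positive length, is *traceless* if $\operatorname{tr}M_\gamma=0$.

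**2.5. Lemma.** *For every $q$-state $\mathcal G$-CRE there is a $(q-1)$-labelling of $\mathcal G$ with the following properties.*

(a) *Every sibling-free cycle is traceless.*

(b) *Let $\pi$ be an induced path from $a$ to $b\ne a$, and let $\mathcal C$ be the set of nodes off $\pi$. If $M_\pi=0$, then $\mathbf X_b$ is causally independent of $\mathbf X_a$ imposing $\mathbf X_{\mathcal C}$.*

*Proof.* Let $E_v\subset\mathbb R^{\mathcal X_v}$ consist of the vectors with sum zero. For an arrow $e=(u\to v)$ and a configuration $z$ of $\mathrm{pa}(v)\setminus\{u\}$, let $P_e(z)$ be the column-stochastic matrix with entries $p(\mathbf x_v\,\|\,\mathbf x_u,z)$. It restricts to a map $M_e(z):E_u\to E_v$. Put $M_e=\sum_z\theta_{e,z}M_e(z)$, with real coefficients to be chosen.

For a path or cycle $\pi$ with arrows $e_1,\dots,e_m$,
$$M_\pi=\sum_{z_1,\dots,z_m}\theta_{e_1,z_1}\cdots\theta_{e_m,z_m}\,M_{e_m}(z_m)\cdots M_{e_1}(z_1).\tag{2.6}$$
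The monomials in this sum are distinct, and there are finitely many paths. We can therefore choose $\theta$ so that, for every path, $M_\pi=0$ only if all the matrix products in (2.6) vanish.

(a) Along a sibling-free cycle, $z_1,\dots,z_m$ are configurations of pairwise disjoint sets of nodes off the cycle. Hence they can be imposed simultaneously. Assumption 2.1, applied to the nodes of the cycle, gives
$$\operatorname{tr}\big(P_{e_m}(z_m)\cdots P_{e_1}(z_1)\big)=1 .$$
If $v$ is the initial node, this product preserves $E_v$ and acts as the identity on the one-dimensional quotient $\mathbb R^{\mathcal X_v}/E_v$. Its trace on $E_v$ is thus zero. Now use (2.6).

(b) Fix $\mathbf x_{\mathcal C}$. As $\pi$ is induced, this determines $z_1,\dots,z_m$, and $p(\mathbf x_b\,\|\,\mathbf x_a,\mathbf x_{\mathcal C})$ is the $(\mathbf x_b,\mathbf x_a)$ entry of $P_{e_m}(z_m)\cdots P_{e_1}(z_1)$. This matrix annihilates $E_a$, so all its columns are equal. Since $\mathrm{pa}(a)\subseteq\mathcal C$, the distribution $p(\mathbf x_b\,\|\,\mathbf x_{\mathcal C})$ is a convex combination of these columns. This proves (2.3). ∎

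## 3. Labellings with traceless cycles

We call a labelling *nilpotent* if $M_\pi=0$ for all sufficiently long walks $\pi$. Tracelessness of cycles does not imply nilpotency: the product around a cycle may be a rotation of the plane by a right angle. The missing information concerns closed walks that repeat nodes. We first show what this information would give, and then obtain it on a subgraph.

**Nilpotent labellings.**

**3.1. Lemma.** *Consider a $d$-labelling of a graph with $k$ nodes, where $d\ge1$.*

(a) *If all closed walks of length at most $kd^2$ are traceless, then the labelling is nilpotent.*

(b) *If the labelling is nilpotent, then there are real functions $t_1,\dots,t_d$ on the nodes such that $M_\pi=0$ for every walk $\pi=(v_0,\dots,v_d)$ satisfying*
$$t_i(v_i)\le t_i(v_{i-1})\qquad(i=1,\dots,d).\tag{3.2}$$

*Proof.* (a) Extend every label by zero to an operator on $\bigoplus_wE_w$. Fix a node $v$. Let $W_\ell\subseteq\bigoplus_w\operatorname{Hom}(E_v,E_w)$ be the span of the products along walks from $v$ of lengths $1,\dots,\ell$. Then $W_0=0$ and $W_{\ell+1}=W_1+\sum_eM_eW_\ell$. This increasing sequence is constant after its first repetition, hence from $\ell=kd^2$ on.

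It follows that the product along any closed walk at $v$ is a linear combination of products along closed walks at $v$ of length at most $kd^2$. So all closed walks are traceless. Products along non-closed walks are off-diagonal blocks and have trace zero too.

The walk products, together with $0$, form a semigroup. All powers of each of its elements have trace zero, so each element is nilpotent. By Levitzki's theorem (see [15]), a semigroup of nilpotent matrices is simultaneously strictly triangularisable. Hence all long products vanish.

(b) Let $F_v(t)$ be the sum of the images of $M_\pi$ over walks $\pi$ of length $t$ ending at $v$, with $F_v(0)=E_v$. These spaces decrease in $t$, are eventually zero, and satisfy $M_{uv}F_u(t)\subseteq F_v(t+1)$. Put
$$t_i(v)=\min\{t\ge0:\dim F_v(t)\le d-i\},\qquad i=0,\dots,d .$$
Let $I_i$ be the image of the product along $(v_0,\dots,v_i)$, with $I_0=E_{v_0}$. We show by induction that $I_i\subseteq F_{v_i}(t_i(v_i))$. This is clear for $i=0$.

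Let $i\ge1$, $u=v_{i-1}$ and $\tau=t_i(u)$. If $\tau>0$, then
$$\dim F_u(\tau-1)\ge d-i+1\ge\dim F_u(t_{i-1}(u)).$$
The spaces $F_u(t)$ are nested, so $I_{i-1}\subseteq F_u(\tau-1)$ and thus $I_i\subseteq F_{v_i}(\tau)$. The last inclusion is trivial if $\tau=0$. By (3.2), $F_{v_i}(\tau)\subseteq F_{v_i}(t_i(v_i))$, which completes the induction. For $i=d$ we get $I_d=0$. ∎

Note that *any $d+1$ nodes can be enumerated so that* (3.2) *holds*. For $i=1,\dots,d$, let $v_{i-1}$ maximise $t_i$ among the nodes not yet chosen.

**Replacing repeated nodes.** The next lemma is a linear analogue of the rerouting argument used for rainbow cycles in [6] and [3, Lemma 4.1]. Let $\Phi$ map a finite set $L$ into a vector space. We call $\ell\in L$ *$r$-replaceable for $\Phi$* if $\Phi(\ell)\in\operatorname{span}\Phi(L\setminus F)$ for every $F\subseteq L$ with $|F|<r$.

**3.3. Lemma.** (a) *If the vector space has dimension at most $D$, then all but at most $rD$ elements of $L$ are $r$-replaceable.*

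(b) *Let $s\le r$, let $\Phi_1,\dots,\Phi_s$ be maps on $L$, and let $T$ be a multilinear form. Suppose that $T(\Phi_1(\ell_1),\dots,\Phi_s(\ell_s))=0$ whenever the $\ell_j$ are distinct. Then the same holds, with repetitions allowed, whenever each $\ell_j$ is $r$-replaceable for $\Phi_j$.*

*Proof.* (a) Successively remove from $L$ sets $B_1,\dots,B_r$ of size at most $D$, where $\Phi(B_j)$ spans the images of all elements present before $B_j$ is removed. If $\ell$ is never removed, then $\Phi(\ell)$ lies in the span of each $\Phi(B_j)$. A set of fewer than $r$ elements misses some $B_j$.

(b) Expand the arguments from left to right. In each term, write the $j$th argument as a combination of vectors $\Phi_j(\ell)$ with $\ell$ different from the $j-1$ elements already used in that term. All resulting terms vanish. ∎

**A Ramsey-type theorem.** We call a directed graph *oriented triangle-free* if it has no cycle of length two and no three pairwise adjacent nodes.

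**3.4. Theorem.** *For every oriented triangle-free graph $\mathcal K$ and every $d\ge1$ there is a graph $\mathcal G$ with the following property. Every $d$-labelling of $\mathcal G$ in which all sibling-free cycles are traceless is nilpotent on some induced copy of $\mathcal K$.*

*Proof.* *The graph.* Let $\mathcal K$ have nodes $1,\dots,k$. Put $\mathrm{fa}(j)=\{j\}\cup\mathrm{pa}_{\mathcal K}(j)$ and $r=kd^2$. Choose alphabets $L_1,\dots,L_k$ recursively, with
$$|L_i|=rD_i+1,\qquad D_i=2d^2k^4\prod_{h<i}|L_h|^4 .$$
The nodes of $\mathcal G$ are the pairs $(j,\lambda)$ with $\lambda\in\prod_{i\in\mathrm{fa}(j)}L_i$. Its arrows are defined by
$$(i,\lambda)\to(j,\lambda')\quad\text{if and only if}\quad i\to j\text{ in }\mathcal K\ \text{ and }\ \lambda_i=\lambda'_i .$$
For each $\omega\in\prod_iL_i$, the nodes $(j,\omega_{\mathrm{fa}(j)})$ form an induced copy of $\mathcal K$. By Lemma 3.1(a), it suffices to find $\omega$ such that all closed walks of length at most $r$ in this copy are traceless.

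*Lifting closed walks.* Let $\gamma=(j_t)_{t\in\mathbb Z/m}$ be a closed walk in $\mathcal K$ with $m\le r$. For each $i$, split the set of positions $\{t:i\in\mathrm{fa}(j_t)\}$ into maximal cyclic intervals, called *$i$-runs*.

If $t$ and $t+1$ both belong to this set, then $j_t=i$. Indeed, otherwise $j_t$ is a child of $i$ and $j_{t+1}$ is either $i$ or another child, which gives a two-cycle or a triangle. Consequently an $i$-run consists either of one position, occupied by a child of $i$, or of two positions, occupied by $i$ and then by a child of $i$.

A *filling* of $\gamma$ assigns a letter of $L_i$ to each $i$-run, for every $i$. It determines nodes $y_t=(j_t,\lambda^t)$ of $\mathcal G$, where $\lambda^t_i$ is the letter of the $i$-run containing $t$. Positions $t$ and $t+1$ lie in the same $j_t$-run, so $(y_t)$ is a closed walk in $\mathcal G$. We call it the *lift*.

Suppose that, for every $i$, different $i$-runs have different letters. Then the lift is a sibling-free cycle, for the following two reasons.

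- If $y_t=y_{t'}$ and $j_t=i$, then $t$ and $t'$ lie in the same $i$-run and are both occupied by $i$. Hence $t=t'$.
- If $y_t$ and $y_{t'}$ have a common parent $(i,\lambda)$, then $\lambda^t_i=\lambda_i=\lambda^{t'}_i$. So $t$ and $t'$ lie in the same $i$-run and are both occupied by children of $i$. Again $t=t'$.

*Choosing the copy.* We choose $\omega_k,\omega_{k-1},\dots,\omega_1$ so that the following statement holds for $i=k,k-1,\dots,0$.

> $(S_i)$ For every closed walk of length at most $r$ in $\mathcal K$, the lift is traceless provided that all $h$-runs carry $\omega_h$ for each $h>i$, and different $h$-runs carry different letters for each $h\le i$.

We have just proved $(S_k)$, and $(S_0)$ is the desired conclusion. Assume $(S_i)$ with $i\ge1$.

The *piece* of an $i$-run is the part of the lift from the position just before the run to the position just after it. It has two or three arrows, and its end nodes have no coordinate $i$. Its *pattern* consists of the underlying walk in $\mathcal K$ and the coordinates $h<i$ of its nodes. There are at most $2k^4\prod_{h<i}|L_h|^4$ possible patterns.

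The coordinates $h>i$ are already fixed. So a pattern and a letter $\ell\in L_i$ determine the piece, and its end nodes do not depend on $\ell$. Let $\Phi(\ell)$ be the list, over all patterns, of the products along the corresponding pieces. Then $\Phi$ takes values in a fixed space of dimension at most $D_i$. By Lemma 3.3(a), we can choose $\omega_i\in L_i$ which is $r$-replaceable for $\Phi$.

Now fix $\gamma$ and the letters of all $h$-runs with $h\neq i$, subject to the conditions in $(S_i)$. Let $\ell_1,\dots,\ell_s$, where $s\le r$, be the letters of the $i$-runs. Pieces of different $i$-runs occupy disjoint sets of steps of the walk, and the remaining steps do not involve coordinate $i$. The trace of the lift is therefore a multilinear function of $\Phi(\ell_1),\dots,\Phi(\ell_s)$. By $(S_i)$ it vanishes when the $\ell_j$ are distinct. By Lemma 3.3(b) it vanishes when they all equal $\omega_i$. This proves $(S_{i-1})$. ∎

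The graph just constructed is very large. If we only want some path with zero product, two rounds of replacement are enough.

**3.5. Proposition.** *Let $q\ge2$ and $d=q-1$. Let $\mathcal H$ be the bipartite graph with parts $U,W$ of sizes $q^5,q^{15}$ and all arrows in both directions between them. Every $d$-labelling of $\mathcal H$ in which all cycles are traceless has a path $\pi$ of length $2d$ with $M_\pi=0$.*

*Proof.* Put $r=qd^2$. For $w\in W$ let $\Phi(w)=(M_{wu'}M_{uw})_{u,u'\in U}$. By Lemma 3.3(a), at least
$$|W|-r|U|^2d^2=q^{11}(q^4-d^4)\ge q$$
nodes of $W$ are $r$-replaceable for $\Phi$. Let $W_0$ consist of $q$ of them. By Lemma 3.3(b), a closed walk $u_1w_1\dots u_sw_su_1$ with $s\le r$ is traceless whenever the $u_j\in U$ are distinct and all $w_j$ lie in $W_0$.

For each ordered pair of distinct $w,w'\in W_0$, put $\Psi_{ww'}(u)=M_{uw'}M_{wu}$. At least $|U|-rd^2=q(q^4-d^4)\ge q^2$ nodes of $U$ are $r$-replaceable for $\Psi_{ww'}$. Choose one such node $u_{ww'}$ for each pair, with all choices distinct.

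Label the complete directed graph on $W_0$ by the maps $\Psi_{ww'}(u_{ww'})$. By the first paragraph and Lemma 3.3(b), all its closed walks of length at most $r=qd^2$ are traceless. Lemma 3.1 and the observation after it give an enumeration $w_0,\dots,w_d$ of $W_0$ along which the product is zero. Inserting the nodes $u_{w_{i-1}w_i}$ gives the required path in $\mathcal H$. ∎

## 4. Forced causal independence

**The range of causal dependence.** We can now show that, in the worst case, no CRE improves on the elementary process of Proposition 2.4.

**4.1. Theorem.** *Let $q\ge2$.*

(a) *Every graph carries a $(q-2)$-faithful $q$-state CRE.*

(b) *There is a graph $\mathcal G$ on which no $q$-state CRE is $(q-1)$-faithful. More precisely, for every $q$-state $\mathcal G$-CRE there is an induced path of length $q-1$, from some $a$ to some $b$, such that*
$$p(\mathbf x_b\,\|\,\mathbf x_a,\mathbf x_{\mathcal C})=p(\mathbf x_b\,\|\,\mathbf x_{\mathcal C})$$
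*for all values of the arguments, where $\mathcal C$ is the set of nodes off the path.*

*Proof.* Part (a) is Proposition 2.4. For (b), put $d=q-1$. Lemma A.1 in the Appendix provides an oriented triangle-free graph $\mathcal K$ which, for any functions $t_1,\dots,t_d$, contains an induced path satisfying (3.2). Let $\mathcal G$ be the graph given by Theorem 3.4 for $\mathcal K$ and $d$.

Take a $q$-state $\mathcal G$-CRE and its labelling from Lemma 2.5. This labelling is nilpotent on an induced copy of $\mathcal K$. By Lemma 3.1(b) and the choice of $\mathcal K$, the copy contains an induced path $\pi$ of length $d$ with $M_\pi=0$. The path is also induced in $\mathcal G$, so Lemma 2.5(b) applies. ∎

**The number of states.** The failure of faithfulness does not require very large graphs or large degrees.

**4.2. Theorem.** *For every $q\ge2$ there is a graph of maximum degree three, with at most $7q^{20}$ nodes, which carries no faithful $q$-state CRE.*

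*Proof.* Start with the graph $\mathcal H$ of Proposition 3.5. Replace each node $v$ by a directed path, its *spine*. The spine consists of one entry node for each arrow into $v$, then $v$ itself, then one exit node for each arrow out of $v$. Replace each arrow of $\mathcal H$ by a path of length two from its exit node, through a new middle node, to its entry node. The resulting graph $\mathcal G$ has maximum degree three and $q^5+q^{15}+6q^{20}\le7q^{20}$ nodes.

A path or cycle of $\mathcal H$ determines a path or cycle of $\mathcal G$ which meets each spine in at most one interval. Paths obtained in this way are induced, because every arrow of $\mathcal G$ either lies in a spine or touches a middle node. Cycles obtained in this way are sibling-free. Indeed, only an exit node can have two children, namely its middle node and the next exit node. A cycle which uses the former leaves the spine before reaching the latter.

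Take a $q$-state $\mathcal G$-CRE and its labelling from Lemma 2.5. Label each arrow $u\to v$ of $\mathcal H$ by the product along the corresponding path from $u$ to $v$ in $\mathcal G$. All cycles of $\mathcal H$ are then traceless. Proposition 3.5 yields an induced path in $\mathcal G$ with zero product. By Lemma 2.5(b), the CRE is not faithful. ∎

**4.3. Corollary.** *For $n\ge2$, let $q(n)$ be the least $q$ such that every graph with $n$ nodes carries a faithful $q$-state CRE. Then*
$$(n/7)^{1/20}<q(n)\le n+1 .$$
*The same bounds hold if only graphs of maximum degree at most three are considered.*

*Proof.* Paths have length at most $n-1$, so Proposition 2.4 gives the upper bound. Clearly $q(n)\ge2$. Adding isolated nodes does not affect the proof of Theorem 4.2, so $n<7q(n)^{20}$. ∎

**Remark.** In both theorems the path depends on the CRE, as it must in view of [14, Proposition 2.9]. The proof of Lemma 2.5 also shows that $\mathbf X_a$ and $\mathbf X_b$ are independent in the ordinary sense in every experiment imposing $\mathbf X_{\mathcal C}$, although they are $d$-connected in the intervened graph. We make no claim about purely observational faithfulness, and we do not know whether $q(n)$ grows linearly.

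## 5. Planar graphs and the role of time

A *bimodal plane graph* is a directed graph drawn in the plane without crossings so that the incoming arrows are consecutive in the cyclic order around each node. Every plane graph of maximum degree three is bimodal. On these graphs, cancellation in the traces makes faithfulness possible with few states. We use the turning of tangents, as in the Kac–Ward treatment of the planar Ising model [9].

**5.1. Theorem.** *Every bimodal plane graph carries a faithful three-state CRE with strictly positive kernels. Two states do not suffice for a directed cycle of length at least three.*

*Proof.* Redraw the arrows as smooth regular arcs, without crossings, so that all arcs at a node have the same unit tangent there. Bimodality allows this: in a small disc around the node, lead the incoming arcs in along parabolas from the left and the outgoing arcs out along parabolas to the right.

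Let $\alpha_e$ be the total turning angle of the tangent along $e$, and let $R_e$ be the rotation of $\mathbb R^2$ by $\alpha_e/4$. By Hopf's theorem [8], the tangent of a simple closed regular $C^1$ plane curve turns by $\pm2\pi$. So the product of the $R_e$ along any cycle is a rotation by $\pm\pi/2$ and has trace zero.

Let $\mathcal X_v=\{0,1,2\}$ and $\varphi(x)=\sqrt2\,(\cos(2\pi x/3),\sin(2\pi x/3))^\top$. Under the uniform distribution, $\varphi$ has mean zero and $\varphi\varphi^\top$ has mean $I$. For numbers $0<\theta_e<1/(2|\mathcal V|)$ put $M_e=\theta_eR_e$ and
$$p(\mathbf x_v\,\|\,\mathbf x_{\mathrm{pa}(v)})=\frac13\Big(1+\sum_{u\in\mathrm{pa}(v)}\varphi(\mathbf x_v)^\top M_{uv}\,\varphi(\mathbf x_u)\Big)>0 .$$

Fix $\mathcal D\subseteq\mathcal V$ and $\mathbf x_{\mathcal D}$. The product of the kernels over $v\notin\mathcal D$ equals the uniform density times
$$\sum_{S\subseteq\mathcal V\setminus\mathcal D}\ \sum_{f}\ \prod_{v\in S}\varphi(\mathbf x_v)^\top M_{f(v)v}\,\varphi(\mathbf x_{f(v)}),\tag{5.2}$$
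where $f$ chooses a parent of each $v\in S$. Average a term over uniform $\mathbf x_{\mathcal V\setminus\mathcal D}$. If some $v\in S$ is not in $f(S)$, then $\varphi(\mathbf x_v)$ occurs just once and the average is zero. Otherwise $f$ permutes $S$, and the average is the product of the traces along its cycles. Only $S=\emptyset$ contributes, which verifies Assumption 2.1.

Next multiply (5.2) by $\varphi(\mathbf x_b)$, where $b\notin\mathcal D$, and average again. Consider a term which involves $\mathbf x_{\mathcal D}$, so that some $a\in\mathcal D$ belongs to $f(S)$. Then $S\setminus f(S)$ is nonempty, and the average is zero unless $S\setminus f(S)=\{b\}$. In that case $f$ is a bijection onto $(S\setminus\{b\})\cup\{a\}$. The arrows $f(v)\to v$ then form a path from $a$ to $b$ and possibly some disjoint cycles, each of which contributes a factor zero. Therefore
$$\sum_{\mathbf x_b}\varphi(\mathbf x_b)\,p(\mathbf x_b\,\|\,\mathbf x_{\mathcal D})=c+\sum_{a\in\mathcal D}\Big(\sum_{\rho}M_\rho\Big)\varphi(\mathbf x_a),\tag{5.3}$$
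where $c$ does not depend on $\mathbf x_{\mathcal D}$, and $\rho$ runs over the paths from $a$ to $b$ with no other node in $\mathcal D$.

Different paths give different monomials in $\theta$, with invertible matrix coefficients. Hence we can choose $\theta$ so that all the finitely many nonempty sums $\sum_\rho M_\rho$ are nonzero. The differences of the values of $\varphi$ span $\mathbb R^2$. So (5.3) varies with $\mathbf x_a$ whenever such a path exists. Taking $\mathcal D=\mathcal A\cup\mathcal C$ proves faithfulness.

Finally, for a two-state CRE on a directed cycle, Lemma 2.5 gives a $1$-labelling with trace zero. Some label is then zero. If the cycle has length at least three, this arrow is an induced path, and Lemma 2.5(b) applies. ∎

No bounded number of states achieves this within the temporal class. The proof below counts node sequences that contain all induced paths as subsequences, in the spirit of Markowsky and Tarjan [11].

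**5.4. Proposition.** *For every $k\ge1$ there is a bimodal plane graph with fewer than $12\cdot2^k$ nodes on which every faithful temporal CRE has more than $(3/2)^k$ states at some node.*

*Proof.* Let $\mathcal H_0$ be a single node, called a *leaf*, which serves as both entry and exit. To form $\mathcal H_{j+1}$, take two copies $\mathcal H',\mathcal H''$ of $\mathcal H_j$, a new entry $a$, a new exit $b$ and a node $c$. Add arrows from $a$ and $c$ to both old entries, and from both old exits to $c$ and $b$.

Place $a$ on the left, $b$ on the right, $\mathcal H'$ at the top, $\mathcal H''$ at the bottom and $c$ in the middle. By induction this gives a bimodal drawing with the entry and exit on the outer face. The graph $\mathcal H_k$ has $2^k$ leaves, $4\cdot2^k-3$ nodes and $8(2^k-1)$ arrows. Let $\mathcal G$ be obtained by subdividing each arrow once. Paths of $\mathcal H_k$ become induced paths of $\mathcal G$.

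Take a faithful temporal $\mathcal G$-CRE with time horizon $N$, and the labelling constructed in Lemma 2.5. View $E_v$ as a space of signed measures on trajectories. Let $F_v(t)\subseteq E_v$ consist of those whose marginal on the times before $t$ is zero. These spaces decrease from $F_v(0)=E_v$ to $F_v(N+1)=0$. The temporal property gives $M_{uv}F_u(t)\subseteq F_v(t+1)$. Put
$$J_v=\{t:F_v(t)\ne F_v(t+1)\},\qquad\text{so that}\qquad |J_v|\le|\mathcal X_v|-1 .$$

A *schedule* of a path assigns to its successive nodes $v$ strictly increasing times from the sets $J_v$. Every entry-to-exit path of $\mathcal H_k$ has a schedule. Indeed, by faithfulness and Lemma 2.5(b), some vector has nonzero images all along the subdivided path. At each node $v$, take the largest $t$ for which the image lies in $F_v(t)$.

Call an integer interval $I$ *sufficient* for a copy of $\mathcal H_j$ if every entry-to-exit path of the copy has a schedule within $I$. We claim that then $\sum_v|J_v\cap I|\ge3^j$, where the sum is over the leaves of the copy. This is clear for $j=0$.

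Let $[\alpha,\beta]$ be sufficient for a copy of $\mathcal H_{j+1}$. Let $\beta',\beta''\le\beta$ be the least numbers such that $[\alpha,\beta']$ and $[\alpha,\beta'']$ are sufficient for $\mathcal H'$ and $\mathcal H''$, respectively. By symmetry assume $\beta'\le\beta''$. Some entry-to-exit path $\rho''$ of $\mathcal H''$ has no schedule within $[\alpha,\beta''-1]$.

For every entry-to-exit path $\rho'$ of $\mathcal H'$, the path $a,\rho'',c,\rho',b$ has a schedule within $[\alpha,\beta]$. This schedule must place $\rho'$ within $[\beta''+1,\beta]$. Thus $[\alpha,\beta]$ contains two disjoint intervals sufficient for $\mathcal H'$, as well as one sufficient for $\mathcal H''$. The claim follows by induction.

Applying the claim to $[0,N]$, we find a leaf with $|J_v|\ge3^k/2^k$. ∎

## Appendix A. A graph with an ordering property

The following lemma adapts the probabilistic method of Nešetřil and Rödl [13] to several orders at once.

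**A.1. Lemma.** *For every $d\ge1$ there is an oriented triangle-free graph $\mathcal K$ such that, for any real functions $t_1,\dots,t_d$ on its nodes, some induced path $(v_0,\dots,v_d)$ satisfies* (3.2).

*Proof.* Let $k$ be large and $m=\lceil k^{5/4}\rceil$. Choose $m$ subsets of $\{1,\dots,k\}$ of size $d+1$, independently and uniformly. Call a pair of sets *bad* if they share two points. Call a triple of sets *bad* if, for some distinct points $x,y,z$, they contain $\{x,y\}$, $\{y,z\}$ and $\{z,x\}$, respectively.

For fixed $d$, the expected number of bad pairs and triples is $O(m^2k^{-2}+m^3k^{-3})=o(m)$. Deleting one set from each, we obtain for some outcome a family of at least $m/2$ sets with no bad pair or triple. Fix this family.

On each set place a directed path through all its points, in an independent uniformly random order. Let $\mathcal K$ be the union of these paths. Since there are no bad pairs, each path is induced and there are no two-cycles. A triangle cannot have two sides in one path, because that path is induced. It cannot have its sides in three different paths, because there are no bad triples. So $\mathcal K$ is oriented triangle-free.

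By breaking ties, it suffices to consider the $(k!)^d$ tuples of linear orders in place of $t_1,\dots,t_d$. For a fixed tuple, each set has an enumeration satisfying (3.2), by the observation after Lemma 3.1. The probability that, for some tuple, none of the random paths satisfies (3.2) is therefore at most
$$(k!)^d\Big(1-\frac1{(d+1)!}\Big)^{m/2}\le\exp\Big(dk\log k-\frac{k^{5/4}}{2(d+1)!}\Big).$$
This is less than $1$ for large $k$. ∎
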